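\documentclass[11pt]{amsart}

\usepackage{algorithm,algorithmic,amsmath,amssymb}
\usepackage[sort]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\b{\beta}
\def\l{\lambda}
\def\a{\alpha}
\def\d{\delta}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\sign{\mathrm{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Coordinate descent without separability]{Coordinate descent without separability:\\ a line search that escapes the zero trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coordinate descent can stop at a non-optimal point when the nonsmooth part of the objective couples the coordinates, as in the group lasso, the sparse group lasso and the fused lasso. We show that a random start and a different line search remove this failure. The Reluctant Line Search (RLS) algorithm moves each coordinate to the \emph{worst} of $N$ random points that are no worse than its present value. For a convex objective this takes one univariate root search, however large $N$ is. If $N$ grows slowly, the algorithm minimizes every convex function on $\R^p$ with bounded sublevel sets, from almost every starting point, in cyclic or random order. On nonconvex Lipschitz functions it has a Clarke stationary cluster point. We give polynomial bounds on the number of updates in both cases. With a large fixed $N$, convergence is linear for polyhedral objectives and for nondegenerate sparse group lasso problems, with groups of any size and any overlap. The required $N$ is quadratic in a condition number, and we show that this dependence is sharp.
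\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response vector, $X\in\R^{n\times p}$ a matrix of covariates, and $A_1,\dots,A_K$ groups of indices which together cover $\{1,\dots,p\}$. Several standard estimators minimize a function of the form
\begin{equation}\label{eqn:GL}
L(\b)=\tfrac12\|y-X\b\|_2^2+\sum_{k=1}^K\l_k\|\b_{A_k}\|_2\;\;,
\end{equation}
with all $\l_k>0$. Disjoint groups give the group lasso \citep{yuan}. Adding the $p$ singletons gives the sparse group lasso \citep{wu,fht}, and general overlaps give the structured penalties of \citet{jenatton}.

For the ordinary lasso, a very successful algorithm is to minimize over one coefficient at a time. Its validity rests on the penalty being a sum of functions of single coefficients \citep{tseng}, which is not so in~(\ref{eqn:GL}). \citet{fd} minimize exactly over a whole group instead. For the sparse group lasso their update may have to try $3^m$ sign patterns in a group of size $m$. They consider returning to single coordinates to avoid this cost, and identify an obstacle which they call the `zero trap': a group can sit at zero although moving its coefficients together would lower $L$. Their example starts at zero. The following variant shows that a random start is not a cure.

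\begin{example}\label{ex:trap}
Take a sparse group lasso problem with one group of two covariates, with unit norms and inner product $\frac12$, with $X^Ty=(2,2)^T$, and with unit penalties. Up to a constant,
$$L(\b)=\tfrac12(\b_1^2+\b_1\b_2+\b_2^2)-2\b_1-2\b_2+\|\b\|_2+\|\b\|_1\;\;.$$
Start anywhere in $[2,6]^2$. Since $|\b_2/2-2|\le1$, exact minimization over $\b_1$ returns $0$. The next update minimizes $\frac12\b_2^2-2\b_2+2|\b_2|$ and returns $0$ as well. The same happens in the other order, and no later update leaves the origin. The minimizer is $\b_1=\b_2=(2-\sqrt2)/3$.
\end{example}

Failures of this kind have been known since \citet{warga}. They also occur for the fused lasso \citep{fhht} and for least absolute deviations \citep{li}. The usual conclusion is that descent along the coordinate axes is unsuitable for nonsmooth, nonseparable objectives.

We show that descent along the axes does suffice, with no structural assumption, if each step is content with a small part of the available decrease. To update a coordinate, our Reluctant Line Search (RLS) algorithm draws $N$ values uniformly among those that are no worse than the present one, and moves to the worst of them. An iteration consists of $p$ updates, in cyclic or random order, and iteration $t$ uses an integer $N=N_t\geq2$. No update increases the objective.

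\begin{theorem}\label{thm:main}
Let $L:\R^p\to\R$ be locally Lipschitz with bounded sublevel sets. Run the RLS algorithm, in either order, with
\begin{equation}\label{eqn:schedule}
N_t\to\infty\quad\text{and}\quad\sum_t N_t^{-1}=\infty\;\;.
\end{equation}
Then for Lebesgue-almost every starting point, with probability one, the sequence of visited points has a Clarke stationary cluster point. In particular, if $L$ is convex, the objective values decrease to $\min_\b L(\b)$.
\end{theorem}

The choice $N_t=t+1$ therefore works for every $L$, with no step size or smoothing parameter to tune. Some exceptional starting points are unavoidable, because every coordinate move away from the origin in Example~\ref{ex:trap} increases $L$. To our knowledge, no descent method along the coordinate axes was previously known to minimize all such convex functions from almost every start.

The proof is quantitative. For convex $L$ and a suitable constant $N$, the random order reaches accuracy $\e$ in $O(p^2\e^{-2}\log(1/\e))$ updates, and the cyclic order needs at most a further factor $p$. Convergence is linear for nondegenerate problems of the form~(\ref{eqn:GL}) and for polyhedral objectives. We also prove that, among nondecreasing schedules, both conditions in~(\ref{eqn:schedule}) are necessary.

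Section~\ref{section:Prior} reviews earlier methods and the sources of our ideas. Section~\ref{section:RLS} defines the algorithm and states the two estimates on which everything else rests. Sections~\ref{section:Convex} and~\ref{section:Nonconvex} treat convex and nonconvex objectives, and Section~\ref{section:Discussion} discusses limitations. The theorems are proved in the Appendix (Section~\ref{section:Appendix}).

\section{Prior work}\label{section:Prior}

Earlier methods either keep descent along the axes and restrict the objective, or treat more general objectives and give up descent or the axes. We describe these in turn, and then some related work on sampling.

\subsection{Coordinate-wise and group-wise descent}

\citet{tseng} proves convergence of exact block minimization when the nonsmooth term is separable over the blocks. For disjoint groups this justifies updating a group at a time. \citet{puig} and \citet{fd} reduce the group lasso update to a scalar equation. For the sparse group lasso, \citet{simon} use an inner gradient loop, and \citet{yu} replace the enumeration of signs by a scalar search over strongly convex inner problems. \citet{vincent} run coordinate descent inside a group and leave the trap by a separately computed descent direction. \citet{fhht} add joint moves of adjacent coefficients for the fused lasso. Each of these remedies uses the particular form of the penalty.

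For general convex problems, \citet{werner} study how best to choose among several exact block minimizers. The resulting fixed points can still be non-optimal. Without convexity, exact cyclic minimization can fail to approach a stationary point even for a smooth function \citep{powell}.

\subsection{Methods without descent or without axes}

Randomized block subgradient methods converge for general convex functions, in $O(p\e^{-2})$ single-coordinate steps \citep{dang}. For structured nonseparable terms there are coordinate methods based on smoothing or dual variables \citep{alacaoglu,fercoq}, or on an envelope built from the proximal map \citep{aberdam}. The coordinate steps of these methods need not decrease the original objective.

Derivative-free descent methods for Lipschitz functions use search directions that are dense in the sphere \citep{audet,riis}. Closest to ours is the Itoh--Abe method of \citet{riis}, which also solves one scalar equation per step and can overshoot the minimum along the line. Those authors give examples showing that the conditions of their convergence theorem, which covers every starting point, are necessary. Theorem~\ref{thm:main} shows that $p$ directions are enough to find a stationary cluster point once a null set of starting points is excluded.

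\subsection{Sampling}

Moving to one uniform improving point on a line is the step of improving hit-and-run \citep{zabinsky}, which uses random directions. Shrinking a sublevel set by way of the worst of $N$ uniform points is the device behind nested sampling \citep{skilling}. Jumping to the far end of a slice is a form of overrelaxation \citep{neal}. The word `reluctant' comes from spin-glass dynamics which take the smallest available improvement \citep{parisi}.

Convex optimization can also be reduced to sampling by annealing \citep{kalai}, and coordinate hit-and-run mixes in polynomial time on convex bodies \citep{laddha,narayanan}. That route allows uphill moves and relies on isoperimetry. Our proof uses no mixing estimate, which is why it also applies without convexity. It follows an exponentially weighted $L^2$ norm of the density of the iterate, an idea familiar from heat kernel bounds \citep{davies}.

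\section{The RLS algorithm}\label{section:RLS}

Throughout, $L$ is locally Lipschitz with bounded sublevel sets, $L^*=\min L$, and $|\cdot|$ applied to a set is Lebesgue measure. Fix all coordinates of $\b$ except the $j^{\mathrm{th}}$, and write $h(u)$ for the value of $L$ when that coordinate equals $u$. Order the line by objective value, breaking ties by position:
$$u'\preceq u\quad\Leftrightarrow\quad h(u')<h(u),\ \text{ or }\ h(u')=h(u)\text{ and }u'\le u\;\;.$$
Define the improving set and its length by
$$I(u)=\{u':u'\preceq u\},\qquad \ell(u)=|I(u)|\;\;.$$
The \emph{reluctant update} with parameter $N\ge2$ draws $N$ independent uniform points from $I(\b_j)$ and replaces $\b_j$ by the largest of them under $\preceq$. If $\ell(\b_j)=0$, it does nothing.

An iteration of the RLS algorithm updates the coordinates $1,\dots,p$ in turn (cyclic order), or updates $p$ coordinates drawn independently and uniformly (random order). We write $\b^{(t)}$ for the point after $t$ iterations. The \emph{visited points} are $\b^{(0)}$ and the results of all the individual updates. To treat both orders together, put
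$$q=p\ \text{ for the random order},\qquad q=p^2\ \text{ for the cyclic order}\;\;.$$

If $h$ is convex, then $I(u)$ is an interval with $u$ as one endpoint. The worst of the $N$ draws is then the leftmost or the rightmost, and these two can be generated directly. So the update needs one root search and one comparison, whatever the value of $N$; see Algorithm~\ref{alg:RLS}. For the sparse group lasso, squaring turns the root search into a polynomial equation of degree at most four on each half-line. If the residual and the group norms are stored, forming this equation takes $O(n)$ operations for any group size.

\begin{algorithm}[t]
\caption{Reluctant Line Search (RLS) algorithm for a convex objective}
\label{alg:RLS}
\begin{algorithmic}
\STATE \textbf{Input:} $L:\R^p\to\R$, integers $N_1,N_2,\ldots\ge2$, a ball in $\R^p$.
\STATE \textbf{Initialize:} $\b\Leftarrow$ a uniform random point of the ball.
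\FOR{$t=1,2,\dots$}
\FOR{$i=1,\dots,p$}
\STATE $j\Leftarrow i$ (cyclic order), or $j\Leftarrow$ a uniform index (random order).
\STATE Let $h$ be the restriction of $L$ to coordinate $j$, and find the endpoints $a\le b$ of $I(\b_j)$.
\STATE Draw $U,U'$ independently and uniformly from $[0,1]$.
\STATE $u_+\Leftarrow a+(b-a)U^{1/N_t}$.
\STATE $u_-\Leftarrow u_+-(u_+-a)(U')^{1/(N_t-1)}$.
\STATE $\b_j\Leftarrow u_-$ if $h(u_-)>h(u_+)$, and $\b_j\Leftarrow u_+$ otherwise.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The progress of a single update can be arbitrarily small near a trap, so we study the distribution of the iterate. The next result describes what one update does to a density on a line.

\begin{theorem}\label{thm:line}
Let $h:\R\to\R$ be continuous with bounded sublevel sets. Let $f\ge0$ be a bounded Borel function with bounded support. The reluctant update with parameter $N$ maps the measure $f(u)\,du$ to a measure $g(u)\,du$ with the following properties.
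\begin{itemize}
\item[i.] $g\le\frac{N}{N-1}\sup f$.
\item[ii.] Let $w:\R\to(0,\infty)$ be a nondecreasing function of $h$ which is locally Lipschitz and has bounded sublevel sets. Then for every $1$-Lipschitz $\xi:\R\to\R$,
\begin{equation}\label{eqn:line}
\int wf^2\ \ge\ \int wg^2+\int w(f-g)^2+\frac1N\int(\xi w'-w)\,g^2\;\;.
\end{equation}
\end{itemize}
\end{theorem}

An exact update collapses a line to a point, whereas by part i a reluctant update hardly compresses it. Part ii is where progress comes from. We apply it along each axis, with a weight $W$ that increases with $L$, and with $\xi$ the corresponding component of a vector field. The term $\xi_j\partial_jW$ can have either sign. But the sum of these terms over $j$ is the derivative of $W$ along the field, and this is positive if the field points uphill. The field appears only in the analysis, so it may depend on the unknown minimizer. This leads to a general bound on the time needed to reach a target set.

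\begin{theorem}\label{thm:hit}
Let $\cS$ be a sublevel set of $L$, and let $\b^{(0)}$ have a density that is bounded by $D$ and vanishes outside $\cS$. Let $\cT\subset\R^p$ be a Borel set. Let $\Phi=\psi\circ L$, where $\psi$ is nondecreasing, locally Lipschitz and unbounded above. Suppose that a $1$-Lipschitz map $\xi:\R^p\to\R^p$ and a number $\chi\ge1$ satisfy
\begin{equation}\label{eqn:field}
\sum_{j=1}^p|\xi_j\,\partial_j\Phi|\le\chi\ \text{ a.e. on }\cS,\qquad
\sum_{j=1}^p\xi_j\,\partial_j\Phi\ge1\ \text{ a.e. on }\cS\setminus\cT\;\;.
\end{equation}
If $N_t\ge36q\chi^2$ for $t=1,\dots,T$, then the probability that no point visited in the first $T$ iterations lies in $\cT$ is at most
\begin{equation}\label{eqn:hit}
\sqrt{D|\cS|}\;\exp\left\{p\Big(\max_{\cS}\Phi-\min_{\cS}\Phi\Big)-\frac p8\sum_{t=1}^T\frac1{N_t}\right\}\;\;.
\end{equation}
\end{theorem}

In the next two sections, $\b^{(0)}$ is uniform on a ball of radius $r$ contained in $\cS=\{L\le L^*+\Delta\}$. We write $R$ for the diameter of $\cS$, and $G$ for the essential supremum of $\|\nabla L\|_2$ on $\cS$. Then $D|\cS|\le(R/r)^p$. The iteration counts depend on $r$ only through $\log(R/r)$, so a very small perturbation of any starting point, even a trap, is enough.

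\section{The RLS algorithm for convex objectives}\label{section:Convex}

Let $L$ be convex, and let $\Pi$ be the Euclidean projection onto its set of minimizers. For $0\le\e<\Delta$, define the condition number
\begin{equation}\label{eqn:chi}
\chi(\e)=\operatorname*{ess\,sup}_{\b\in\cS,\ L(\b)>L^*+\e}\ \frac{\sum_{j=1}^p\big|(\b-\Pi\b)_j\,\partial_jL(\b)\big|}{L(\b)-L^*}\;\;.
\end{equation}
By convexity, the ratio is at least $1$ even without the absolute values.

\begin{theorem}\label{thm:convex}
Let $L$ be convex and let $N_t=N$ be constant.
\begin{itemize}
\item[i.] If $0<\e<\Delta$ and $N\ge36q\chi(\e)^2$, then for every $T$,
\begin{equation}\label{eqn:convex}
\Pr\left\{L(\b^{(T)})-L^*>\e\right\}\le\left(\sqrt{\frac Rr}\;\frac\Delta\e\;e^{-T/(8N)}\right)^p\;\;.
\end{equation}
\item[ii.] If $\chi(0)<\infty$ and $N\ge36q\chi(0)^2$, then with probability one, $L(\b^{(T)})-L^*\le\Delta e^{-T/(9N)}$ for all large $T$.
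\end{itemize}
\end{theorem}

The numerator in~(\ref{eqn:chi}) is at most $G\|\b-\Pi\b\|_2\le GR$, which gives explicit rates.

\begin{corollary}\label{cor:rate}
Let $L$ be convex, $0<\e<\Delta$ and $N=\lceil36qG^2R^2/\e^2\rceil$. Then $L(\b^{(T)})\le L^*+\e$ with probability at least $1-2^{-p}$ whenever
$$T\ge8N\log\left(2\sqrt{R/r}\;\Delta/\e\right)\;\;.$$
If $L(\b)-L^*\ge\mu\|\b-\Pi\b\|_2^2$ on $\cS$ for some $\mu>0$, the same holds with $N=\lceil36qG^2/(\mu\e)\rceil$.
\end{corollary}

The first statement applies to every problem of the form~(\ref{eqn:GL}), with no condition on the data. To obtain a linear rate, recall that $\hat\b$ minimizes~(\ref{eqn:GL}) if and only if
\begin{equation}\label{eqn:KKT}
X^T(y-X\hat\b)=\sum_{k=1}^K\l_ks_k
\end{equation}
for some vectors $s_k$ supported on $A_k$, where $s_k=\hat\b_{A_k}/\|\hat\b_{A_k}\|_2$ if $\hat\b_{A_k}\ne0$, and $\|s_k\|_2\le1$ otherwise. We call the problem \emph{nondegenerate} if its minimizer is unique and the $s_k$ can be chosen with $\|s_k\|_2<1$ whenever $\hat\b_{A_k}=0$. This allows $p>n$.

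\begin{theorem}\label{thm:linear}
We have $\chi(0)<\infty$, and hence linear convergence for every sufficiently large constant $N$, in each of the following cases:
\begin{itemize}
\item[i.] $L$ is a nondegenerate problem of the form~(\ref{eqn:GL}), with arbitrary groups.
\item[ii.] $L$ is a maximum of finitely many affine functions and has bounded sublevel sets.
\end{itemize}
\end{theorem}

Case i includes Example~\ref{ex:trap}. Case ii includes least absolute deviations and quantile regression, with a lasso penalty or with a design of full column rank, and does not require a unique minimizer.

Theorem~\ref{thm:convex} asks for $N$ of order $\chi^2$ and then takes a time proportional to $N$. Both features belong to the algorithm and not just to the analysis.

\begin{theorem}\label{thm:sharp}
The following hold in either order.
\begin{itemize}
\item[i.] For any $L$, any point $\hat\b$ and any $\eta>0$,
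\begin{equation}\label{eqn:speed}
\Pr\left\{\|\b^{(T)}-\hat\b\|_2\le\eta\right\}\le\left(\frac\eta r\,\exp\sum_{t=1}^T\frac1{N_t-1}\right)^p\;\;.
\end{equation}
\item[ii.] Let $M\ge3$ and $L(\b)=M|\b_1-\b_2|+|\b_1|+|\b_2|$. Then $L^*=0$ and $\chi(0)\le M+1$. If $N_t\le M(M-1)/2$ for all $t$, then the probability that $L(\b^{(t)})\ge1$ for all $t$ tends to one as the starting point tends to $(1,1)$.
\end{itemize}
\end{theorem}

On the fused lasso penalty in part ii, the algorithm can thus be trapped when $N\le M(M-1)/2$, and converges linearly when $N\ge144(M+1)^2$. In particular, no bounded schedule works for all convex functions. By part i, if $\sum_tN_t^{-1}<\infty$, then convergence to any given point has probability zero. So for nondecreasing schedules, (\ref{eqn:schedule}) is necessary as well as sufficient, already when $p=2$.

\begin{remark}
The root search need not be exact. If the length of $I(\b_j)$ is computed with relative error at most $\eta$, the $N$ draws can be coupled to agree with the exact ones with probability at least $1-N\eta$. The bound~(\ref{eqn:convex}) then increases by at most $pTN\eta$.
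\end{remark}

\section{The RLS algorithm for nonconvex objectives}\label{section:Nonconvex}

Let $\partial L$ be the subdifferential of \citet{clarke}. It is upper semicontinuous with compact convex values, and it contains the gradient wherever that exists. A point $\b$ is Clarke stationary if $0\in\partial L(\b)$. Following \citet{goldstein}, let $\partial_\d L(\b)$ be the convex hull of the sets $\partial L(\b')$ with $\|\b'-\b\|_2\le\d$. The point $\b$ is \emph{$(\d,\e)$-stationary} if $\partial_\d L(\b)$ contains a vector of norm at most $\e$.

\begin{theorem}\label{thm:nonconvex}
Let $\d,\e>0$, and suppose $N_t\ge36q\max\{1,G^2/\e^2\}$ for $t=1,\dots,T$. The probability that no point visited in the first $T$ iterations is $(\d,\e)$-stationary is at most
\begin{equation}\label{eqn:nonconvex}
\left(\sqrt{\frac Rr}\;\exp\left\{\frac{3\sqrt p\,\Delta}{\d\e}-\frac18\sum_{t=1}^T\frac1{N_t}\right\}\right)^p\;\;.
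\end{equation}
\end{theorem}

For small $\d\e$, the random order therefore visits such a point within $O(p^{5/2}G^2\Delta\,\d^{-1}\e^{-3})$ updates, with probability at least $1-2^{-p}$. The dependence on $\d$ and $\e$ is the same as for the methods of \citet{zhang} and \citet{kornowski}, which move in arbitrary directions and have a better dependence on $p$.

The bound counts updates. If $L$ is convex in each coordinate separately, as in matrix factorization with a convex loss and penalty, Algorithm~\ref{alg:RLS} applies unchanged. In general $I(\b_j)$ may be disconnected, and sampling from it is a global one-dimensional problem, as exact minimization along the line would be.

\section{Discussion}\label{section:Discussion}

The zero trap and its relatives do not prevent descent along the coordinate axes from reaching the optimum. Example~\ref{ex:trap} fails because exact minimization sends a set of positive volume to a single point. A line search that loses volume slowly enough avoids this on every convex objective with bounded sublevel sets, and Theorems~\ref{thm:convex} and~\ref{thm:sharp} say how slow is enough.

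The results concern what coordinate descent can do. We have run no numerical experiments, and we do not claim that RLS is faster than solvers designed for a particular penalty. Its iterates have densities, so they contain no exact zeros. For the sparse group lasso one would threshold them, and the resulting signs could serve as the first guess in the signed update of \citet{fd}. The objective must also be finite everywhere, so constraints have to be expressed as penalties.

Two questions remain open. Our lower bound on $N$ is two-dimensional, and we do not know whether the factor $q$ is needed. Removing it would match the $O(p\e^{-2})$ count of the randomized subgradient method up to a logarithm. In the nonconvex case we obtain one stationary cluster point, and it would be useful to know when all cluster points are stationary.

\section{Appendix}\label{section:Appendix}

We recall each claim briefly before its proof. Theorem~\ref{thm:main} comes last because it depends on the others.\\

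\noindent
{\bf Theorem \ref{thm:line}}
{\it The reluctant update maps $f$ to a density $g\le\frac N{N-1}\sup f$ which satisfies~(\ref{eqn:line}).}

\begin{proof}
We first show that $\ell$ carries Lebesgue measure on $\R$ to Lebesgue measure on $(0,\infty)$. (This is the rearrangement map of \citealp{ryff}.) Call a Borel set $C$ \emph{initial} if $u\in C$ implies $I(u)\subset C$. If $C$ is initial and $u\notin C$, then $C\subset I(u)$, because the order is total. Hence
\begin{equation}\label{eqn:initial}
\{\ell<|C|\}\subset C\subset\{\ell\le|C|\}\;\;.
\end{equation}
Given $s>0$, choose $\tau$ with $|\{h<\tau\}|\le s\le|\{h\le\tau\}|$. For a suitable $c$, the initial set $\{h<\tau\}\cup\{u\le c:h(u)=\tau\}$ has measure exactly $s$. By~(\ref{eqn:initial}), $|\{\ell<s\}|\le s\le|\{\ell\le s\}|$ for all $s>0$, which proves the claim. In particular, every level set of $\ell$ is null.

From a point $u$ with $\ell(u)>0$, the worst of $N$ uniform draws has density $N\ell(u')^{N-1}\ell(u)^{-N}$ at $u'\in I(u)$. For fixed $u'$, the set $\{u:u'\preceq u\}$ differs from $\{\ell>\ell(u')\}$ by a null set. Let $\bar f$ be the density of the image of $f(u)\,du$ under $\ell$. It has bounded support, and $0\le\bar f\le\sup f$. We may therefore take $g=V\circ\ell$, where $V(0)=0$ and
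$$V(s)=Ns^{N-1}\int_s^\infty\bar f(z)z^{-N}\,dz\qquad(s>0)\;\;.$$
Bounding $\bar f$ by $\sup f$ gives part i.

The function $V$ is bounded, vanishes for large $s$, and is locally Lipschitz on $(0,\infty)$, with $sV'=(N-1)V-N\bar f$ almost everywhere. Thus
$$-(sV^2)'=2N\bar fV-(2N-1)V^2\;\;.$$
Put $Q=2Nfg-(2N-1)g^2$, a bounded function with bounded support. Integrating the last identity gives
\begin{equation}\label{eqn:tail}
\int_{\{\ell>s\}}Q\,du=sV(s)^2\qquad(s\ge0)\;\;.
\end{equation}
The set $\{w\le\tau\}$ is initial, since $w$ is a nondecreasing function of $h$. Write $m(\tau)$ for its measure. By~(\ref{eqn:initial}), $\{w>\tau\}$ and $\{\ell>m(\tau)\}$ differ by a null set. Since $w=\int_0^\infty\mathbf 1\{w>\tau\}\,d\tau$, Fubini's theorem and~(\ref{eqn:tail}) give
\begin{equation}\label{eqn:layer}
\int wQ\,du=\int_0^\infty m(\tau)\,V(m(\tau))^2\,d\tau\;\;.
\end{equation}

Next we use the area formula for Lipschitz functions \citep[Section~3.3]{evans}. As $w$ has bounded sublevel sets, it shows that for almost every $\tau$ the set $\{w=\tau\}$ is finite and $w$ has a nonzero derivative at each of its points. It also gives
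\begin{equation}\label{eqn:area}
\int\xi w'g^2\,du=\int_0^\infty\sum_{u:\,w(u)=\tau}\xi(u)\,g(u)^2\,\sign(w'(u))\,d\tau\;\;.
\end{equation}
For such a $\tau$, the set $\{w\le\tau\}$ is a finite disjoint union of intervals $[a_i,b_i]$. Their endpoints make up $\{w=\tau\}$, and $w'(a_i)<0<w'(b_i)$. At each endpoint $u$ we have $\{w<\tau\}\subset I(u)\subset\{w\le\tau\}$, so $\ell(u)=m(\tau)$. The sum in~(\ref{eqn:area}) therefore equals
$$V(m(\tau))^2\sum_i\big(\xi(b_i)-\xi(a_i)\big)\le V(m(\tau))^2\,m(\tau)\;\;.$$
Comparison with~(\ref{eqn:layer}) yields $\int wQ\ge\int\xi w'g^2$. Since $Q=N\left(f^2-g^2-(f-g)^2\right)+g^2$, this is~(\ref{eqn:line}).
\end{proof}

\noindent
{\bf Theorem \ref{thm:hit}}
{\it If~(\ref{eqn:field}) holds and $N_t\ge36q\chi^2$, then the probability of avoiding $\cT$ for $T$ iterations is at most~(\ref{eqn:hit}).}

\begin{proof}
Define
$$W=e^{2p\Phi},\qquad \cE(f)=\int Wf^2,\qquad \a_j=2p\,\xi_j\,\partial_j\Phi-1,\qquad\Lambda=3p\chi\;\;.$$
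By~(\ref{eqn:field}),
\begin{equation}\label{eqn:alpha}
\sum_j|\a_j|\le\Lambda\ \text{ a.e. on }\cS,\qquad\sum_j\a_j\ge p\ \text{ a.e. on }\cS\setminus\cT\;\;.
\end{equation}
Fix an iteration and write $N=N_t$. Since $N\ge36p\chi^2$, we have $|\a_j|/N\le\frac12$ almost everywhere on $\cS$. In particular $c_j=1+\a_j/N$ is positive there.

Let $f\ge0$ be bounded and vanish outside $\cS$, and let $g_j$ be its image under the update of coordinate $j$. Then $g_j$ is bounded by Theorem~\ref{thm:line}.i. It vanishes outside $\cS$ because updates do not increase $L$. Apply~(\ref{eqn:line}) on each line parallel to the $j^{\mathrm{th}}$ axis, to the restrictions of $W$ and $\xi_j$, and integrate over the other coordinates. As $\xi_j\partial_jW-W=\a_jW$, we obtain
\begin{equation}\label{eqn:step}
\cE(f)\ge\int W\left((f-g_j)^2+c_jg_j^2\right)\ge\int_{\cS\setminus\cT}W\left((f-g_j)^2+c_jg_j^2\right)\;\;.
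\end{equation}

By the \emph{surviving density} we mean the sub-probability density of the current point on the event that $\cT$ has not yet been visited. It evolves by applying an update and then multiplying by the indicator of $\cS\setminus\cT$. We claim that one iteration multiplies its energy $\cE$ by at most $e^{-p/(4N)}$.

\emph{Random order.} One update sends $f$ to the function $f^+$ which equals $p^{-1}\sum_jg_j$ on $\cS\setminus\cT$ and zero elsewhere. For $|z|\le\frac12$ we have $(1+z)^{-1}\le1-z+2z^2$. So by~(\ref{eqn:alpha}), almost everywhere on $\cS\setminus\cT$,
$$\frac1p\sum_j\frac1{c_j}\le1-\frac1N+\frac{2\Lambda^2}{pN^2}=1-\frac1N+\frac{18p\chi^2}{N^2}\le1-\frac1{2N}\;\;.$$
By the Cauchy--Schwarz inequality, on the same set,
$$(f^+)^2\le\Big(\frac1p\sum_j\frac1{c_j}\Big)\Big(\frac1p\sum_jc_jg_j^2\Big)\le\Big(1-\frac1{2N}\Big)\frac1p\sum_jc_jg_j^2\;\;.$$
Multiplying by $W$, integrating and using~(\ref{eqn:step}) gives $\cE(f^+)\le(1-\frac1{2N})\cE(f)$. The claim follows on repeating this $p$ times.

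\emph{Cyclic order.} Let $f_0$ be the surviving density at the start of the iteration, and $f_j$ the one after coordinate $j$ has been updated. By~(\ref{eqn:step}),
$$\cE(f_{j-1})-\cE(f_j)\ge\int_{\cS\setminus\cT}W\left((f_{j-1}-f_j)^2+\frac{\a_j}Nf_j^2\right)\;\;.$$
We sum over $j$ and bound the integrand pointwise. Define $d\ge0$ by $d^2=p\sum_j(f_{j-1}-f_j)^2$. Then $|f_j-f_p|\le d$, so $|f_j^2-f_p^2|\le2f_pd+d^2$. By~(\ref{eqn:alpha}),
$$\sum_j\left((f_{j-1}-f_j)^2+\frac{\a_j}Nf_j^2\right)\ge\frac{d^2}p+\frac pNf_p^2-\frac\Lambda N\left(2f_pd+d^2\right)\;\;.$$
In this order $N\ge36p^2\chi^2=4\Lambda^2$. Hence $\Lambda/N\le1/(2p)$, and
$$\frac{2\Lambda}Nf_pd\le\frac{d^2}{2p}+\frac{2p\Lambda^2}{N^2}f_p^2\le\frac{d^2}{2p}+\frac p{2N}f_p^2\;\;.$$
The sum is therefore at least $\frac p{2N}f_p^2$. Since $\frac p{2N}\le1$, we get $\cE(f_0)\ge(1+\frac p{2N})\cE(f_p)\ge e^{p/(4N)}\cE(f_p)$, as claimed.

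The initial surviving density has energy at most $D\max_\cS W$. If $f$ is the surviving density after $T$ iterations, then
$$\Big(\int f\Big)^2\le\cE(f)\int_\cS W^{-1}\le D|\cS|\,\frac{\max_\cS W}{\min_\cS W}\,\exp\Big\{-\frac p4\sum_{t=1}^T\frac1{N_t}\Big\}\;\;.$$
Taking square roots gives~(\ref{eqn:hit}).
\end{proof}

\noindent
{\bf Theorem \ref{thm:convex}}
{\it For convex $L$, the bound~(\ref{eqn:convex}) holds if $N\ge36q\chi(\e)^2$, and convergence is almost surely linear if $N\ge36q\chi(0)^2$.}

\begin{proof}
Apply Theorem~\ref{thm:hit} with
$$\cT=\{L\le L^*+\e\},\qquad\Phi=\log\max\{L-L^*,\e\},\qquad\xi(\b)=\b-\Pi\b\;\;.$$
The map $\xi$ is $1$-Lipschitz because projection onto a closed convex set is firmly nonexpansive. On $\cT$ the function $\Phi$ attains its minimum, so its gradient vanishes wherever it exists. Off $\cT$ we have $\nabla\Phi=\nabla L/(L-L^*)$ almost everywhere, and $\xi^T\nabla L\ge L-L^*$ by convexity. So~(\ref{eqn:field}) holds with $\chi=\chi(\e)$. Also $\max_\cS\Phi-\min_\cS\Phi=\log(\Delta/\e)$. The algorithm never leaves $\cT$ after entering it, and part i follows.

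For part ii, note that $\chi(\e)\le\chi(0)$, and take $\e=\Delta e^{-T/(9N)}$ in~(\ref{eqn:convex}). The bound becomes $(R/r)^{p/2}e^{-pT/(72N)}$. This is summable in $T$, so the Borel--Cantelli lemma applies.
\end{proof}

\noindent
{\bf Theorem \ref{thm:linear}}
{\it We have $\chi(0)<\infty$ for nondegenerate problems~(\ref{eqn:GL}) and for polyhedral objectives.}

\begin{proof}
In case i, let $Z=\{k:\hat\b_{A_k}=0\}$ and $J=\bigcup_{k\in Z}A_k$, and write
$$L(\b)=L_0(\b)+\sum_{k\in Z}\l_k\|\b_{A_k}\|_2\;\;.$$
The function $L_0$ is convex and is smooth near $\hat\b$. Let $H$ be its Hessian at $\hat\b$. By~(\ref{eqn:KKT}), $\nabla L_0(\hat\b)=-\sum_{k\in Z}\l_ks_k$. With $v=\b-\hat\b$, Taylor's theorem gives, for some $c>0$,
\begin{eqnarray*}
L(\b)-L^*&=&\tfrac12v^THv+o(\|v\|_2^2)+\sum_{k\in Z}\l_k\left(\|v_{A_k}\|_2-s_k^Tv\right)\\
&\ge&\tfrac12v^THv+o(\|v\|_2^2)+c\|v_J\|_2\;\;,
\end{eqnarray*}
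where we used $\|s_k\|_2<1$ for $k\in Z$.

Suppose $v_J=0$ and $v^THv=0$. Each convex summand of $L_0$ then has zero second derivative along $v$. So $Xv=0$, and $v_{A_k}$ is a multiple of $\hat\b_{A_k}$ for every $k\notin Z$. It follows that $L(\hat\b+\theta v)$ is affine in $\theta$ near $0$, and hence constant there. Uniqueness of the minimizer forces $v=0$. The quadratic form $\frac12v^THv+\|v_J\|_2^2$ is therefore positive definite. As $\frac c2\|v_J\|_2\ge\|v_J\|_2^2$ for small $v$, there is a $c'>0$ such that, near $\hat\b$,
$$L(\b)-L^*\ge c'\left(\|v\|_2^2+\|v_J\|_2\right)\;\;.$$

For $j\in J$ we have $|v_j\partial_jL(\b)|\le G|v_j|$ almost everywhere on $\cS$. For $j\notin J$, the derivative $\partial_jL=\partial_jL_0$ is smooth near $\hat\b$ and vanishes at $\hat\b$, so $|v_j\partial_jL(\b)|=O(\|v\|_2^2)$. The ratio in~(\ref{eqn:chi}) is thus bounded near $\hat\b$. On the rest of $\cS$, its denominator is bounded away from zero and its numerator is at most $GR$.

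In case ii, the minimizers are the points at which each affine piece is at most $L^*$. By the error bound of \citet{hoffman}, the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. So $\|\b-\Pi\b\|_2\le C(L(\b)-L^*)$ for some $C$, and $\chi(0)\le CG$.
\end{proof}

\noindent
{\bf Theorem \ref{thm:sharp}}
{\it The bound~(\ref{eqn:speed}) holds. For $L(\b)=M|\b_1-\b_2|+\|\b\|_1$ with $M\ge3$, we have $\chi(0)\le M+1$, and if $N_t\le M(M-1)/2$ the algorithm is trapped with probability tending to one as the start tends to $(1,1)$.}

\begin{proof}
By Theorem~\ref{thm:line}.i, iteration $t$ multiplies the supremum of the density by at most $(N_t/(N_t-1))^p\le e^{p/(N_t-1)}$. Integrating over the ball of radius $\eta$ gives part i.

In part ii, $\sum_j|\b_j\partial_jL|\le(M+1)\|\b\|_1\le(M+1)L$, which bounds $\chi(0)$. If the starting point has $\b_1=\b_2>0$, it never moves, so assume $\b_1\neq\b_2$. We first run the algorithm on
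$$\tilde L(\b)=M|\b_1-\b_2|+\b_1+\b_2\;\;.$$
This function has bounded sublevel sets on each coordinate line, so the updates are well defined. Let $d_k=|\b_1-\b_2|$ after $k$ updates. During update $k$, let $z$ be the moving coordinate minus the fixed one, and let $B_k$ and $S_k$ be the signs of $z$ before and after the update.

Along the line, $\tilde L$ exceeds its minimum by $(M+\sign(z))|z|$. The present excess is $E=(M+B_k)d_{k-1}$, and the improving interval runs from $z=-E/(M-1)$ to $z=E/(M+1)$. The excess of a uniform point in this interval is uniform on $[0,E]$ and independent of the sign of the point. That sign is positive with probability $(M-1)/(2M)$. Hence
$$(M+S_k)\,d_k=U_k^{1/N(k)}\,(M+B_k)\,d_{k-1}\;\;,$$
where $N(k)$ is the parameter in force, $U_k$ is uniform on $[0,1]$, and $S_k$ has mean $-1/M$. All the $U_k$, the $S_k$ and the choices of coordinates are independent. With $\rho=\log\frac{M+1}{M-1}<\frac2{M-1}$, this gives
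$$\log\frac{d_k}{d_{k-1}}\le\frac{2\log U_k}{M(M-1)}+\frac\rho2(B_k-S_k)\;\;.$$
For $k\ge2$, we have $B_k=S_{k-1}$ if the same coordinate is updated again, and $B_k=-S_{k-1}$ otherwise. So the averages of the $B_k$ tend almost surely to $1/M$ in the cyclic order and to $0$ in the random order. By the strong law of large numbers,
$$\limsup_{k\to\infty}\frac1k\log\frac{d_k}{d_0}\le-\frac2{M(M-1)}+\frac\rho M<0\;\;.$$
Thus $Y=\sum_{k\ge0}d_k/d_0$ is almost surely finite. Its law depends on the starting point only through the sign of $\b_1-\b_2$.

Update $k$ moves a coordinate by at most $d_{k-1}+d_k$, so the total movement is at most $2d_0Y$. Since $M\ge3$, the improving interval of update $k$ lies within $2d_{k-1}\le2d_0Y$ of the fixed coordinate. Suppose that both starting coordinates are at least $\frac34$ and that $d_0Y\le\frac1{16}$. Then all visited points and all improving intervals lie in $[\frac12,\infty)^2$. We have $L=\tilde L$ on this set and $L\ge\tilde L$ everywhere, so the improving intervals for $L$ are the same. With the same random draws, the runs on $L$ and $\tilde L$ coincide, and $L\ge1$ throughout. Finally, $\Pr\{d_0Y\le\frac1{16}\}\to1$ as $d_0\to0$.
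\end{proof}

\noindent
{\bf Theorem \ref{thm:nonconvex}}
{\it If $N_t\ge36q\max\{1,G^2/\e^2\}$, then the probability of visiting no $(\d,\e)$-stationary point in $T$ iterations is at most~(\ref{eqn:nonconvex}).}

\begin{proof}
For each $\d$, the map $\partial_\d L$ is upper semicontinuous with compact convex values. So the set $\cT$ of $(\d,\e)$-stationary points is closed, and the element $\gamma(z)$ of least norm in $\partial_{\d/2}L(z)$ is a Borel function of $z$ \citep[Chapter~14]{rw}. Let $\nu(z)=\gamma(z)/\|\gamma(z)\|_2$, with $\nu(z)=0$ if $\gamma(z)=0$. Let $\bar\nu(\b)$ be the average of $\nu$ over the ball of radius $\d/2$ about $\b$, so that $\|\bar\nu\|_2\le1$.

Suppose $\b\notin\cT$ and $L$ is differentiable at $\b$. For $\|z-\b\|_2\le\d/2$,
$$\nabla L(\b)\in\partial_{\d/2}L(z)\subset\partial_\d L(\b)\;\;.$$
The inclusion gives $\|\gamma(z)\|_2>\e$. The membership gives $\nu(z)^T\nabla L(\b)\ge\|\gamma(z)\|_2$, by the optimality condition for the point of least norm in a convex set. Averaging over $z$ yields $\bar\nu(\b)^T\nabla L(\b)\ge\e$.

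Let $\omega_p$ be the volume of the unit ball in $\R^p$, so that $\omega_{p-1}/\omega_p\le\sqrt{(p+1)/(2\pi)}\le\sqrt{p/\pi}$. The symmetric difference of two balls of radius $\d/2$, with centers at distance $\theta$, has volume at most $2\theta\omega_{p-1}(\d/2)^{p-1}$. So $\bar\nu$ is Lipschitz with constant at most $4\omega_{p-1}/(\d\omega_p)\le3\sqrt p/\d$. It follows that
\begin{equation}\label{eqn:choice}
\xi=\frac\d{3\sqrt p}\,\bar\nu,\qquad\Phi=\frac{3\sqrt p}{\d\e}\,L,\qquad\chi=\max\{1,G/\e\}
\end{equation}
satisfy the hypotheses of Theorem~\ref{thm:hit}, which gives~(\ref{eqn:nonconvex}).
\end{proof}

\noindent
{\bf Theorem \ref{thm:main}}
{\it Under~(\ref{eqn:schedule}), from almost every starting point, the visited points almost surely have a Clarke stationary cluster point. For convex $L$, the objective values decrease to $L^*$.}

\begin{proof}
First let $\b^{(0)}$ be uniform on a ball, and let $\cS$ be a sublevel set containing the ball. Fix a positive integer $k$ and set $\d=\e=1/k$. Let $\cT$ be the set of $(\d,\e)$-stationary points, and choose $\xi$, $\Phi$ and $\chi$ as in~(\ref{eqn:choice}). For every large $t_0$, we have $N_t\ge36q\chi^2$ for all $t>t_0$. By Theorem~\ref{thm:line}.i, $\b^{(t_0)}$ has a bounded density, and this vanishes outside $\cS$. Apply Theorem~\ref{thm:hit} from time $t_0$ and let $T\to\infty$. Since $\sum_tN_t^{-1}=\infty$, the algorithm almost surely visits $\cT$ at or after time $t_0$.

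This holds for all $k$ and all large $t_0$. So with probability one there is a subsequence $z_1,z_2,\dots$ of the visited points in which $z_k$ is $(1/k,1/k)$-stationary. As $\cS$ is compact, a further subsequence converges to some $\b^*$. Fix $\eta>0$. The $\eta$-neighborhood of $\partial L(\b^*)$ is convex, so by upper semicontinuity it contains $\partial_{1/k}L(z_k)$ for all large $k$ in that subsequence. Hence $\partial L(\b^*)$ is within $\eta+1/k$ of the origin. Letting $k\to\infty$ and $\eta\to0$ gives $0\in\partial L(\b^*)$.

If $L$ is convex, then $\b^*$ is a minimizer. The objective values are nonincreasing, so they converge to $L(\b^*)=L^*$.

The probability of failure, as a function of the starting point, thus has integral zero over every ball. It therefore vanishes almost everywhere.
\end{proof}

\end{document}
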